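# Root-n Estimation for Cure Survival Models with Left-Truncated and Right-Censored Data from Two Moments of the Covariate Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transformation cure model with left truncation, right censoring and mismeasured covariates. The available large-sample theory uses simulation-extrapolation and requires the true extrapolation function. We construct estimators that need no extrapolation and use only the mean and covariance of the measurement error. The regression estimators are root-$n$ asymptotically normal, and the estimated transformation has a Gaussian process limit. The result covers a class of self-decomposable links that includes the proportional hazards, proportional odds and probit models. Truncation and censoring are assumed independent of the covariates. We also prove that unrestricted covariate-dependent censoring rules out locally uniform root-$n$ estimation in the proportional hazards case, even with normal error.

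## 1. Introduction

### 1.1. Literature Review

Cure models describe populations in which some subjects never fail. Lu and Ying (2004) combined a logistic model for the cure status with a transformation model for the failure time, and Chen et al. (2017) treated left truncation. For mismeasured covariates in the promotion time cure model, Ma and Yin (2008) used a corrected score, and Bertrand et al. (2017) used the simulation-extrapolation (SIMEX) method of Cook and Stefanski (1994).

Chen (2019) considered truncation and measurement error together. Theorem 2.1 of that paper states consistency and Gaussian limits for SIMEX estimators of the coefficients and the transformation. It assumes normal error, and its condition (C7) requires the chosen extrapolation function to be the true one. Musta and Van Keilegom (2021) cover more general mixture cure models and errors. They also need the true extrapolation function, and they point out that it is usually unknown. Without cure or truncation, consistent methods that use repeated measurements to avoid specifying the error law were given by Huang and Wang (2000) and Sinha and Ma (2014, 2016).

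In this paper we obtain all four conclusions of Chen's theorem without an extrapolation function or normal error, and from a single measurement. The error may be skewed, discrete or heteroscedastic, and the bounded true covariate may have any nondegenerate law. In exchange, we restrict the link and require truncation and censoring to be independent of the covariates. Proposition 2.2 shows that the independence requirement cannot simply be removed.

Our starting identity is a form of Tweedie's formula (Efron, 2011). Related identities for infinitely divisible and self-decomposable laws appear in Averkamp and Houdré (2006) and Arras and Houdré (2019). The new step is to turn this identity into a strongly monotone system for the transformation and the coefficients. That system is only quadratic in the covariate, so two moments of the error suffice to correct it.

### 1.2. Notation and Models

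Let $\pi^*=1$ for an uncured subject and $\pi^*=0$ for a cured one. The failure time $\widetilde T$ equals $T^*$ if $\pi^*=1$ and $\infty$ otherwise. With $G(x)=e^x/(1+e^x)$, the model is
$$P(\pi^*=1\mid Z^*)=G(Z^{*\top}\gamma),\qquad H(T^*)=-X^{*\top}\beta+\epsilon,\qquad W^*=X^*+\eta. \tag{1}$$
Here $X^*\in\mathbb R^p$, $Z^*\in\mathbb R^q$, $H$ is unknown and increasing, and $\epsilon$ has known distribution function $F_\epsilon$ and density $f_\epsilon$. The error $\eta$ has mean zero and known, possibly singular, covariance $\Sigma_\eta$.

A subject is recruited if $\widetilde T\ge A^*$, where $A^*$ is the truncation time. Unstarred variables refer to recruited subjects. With residual censoring time $C$, put $Y=\min(T,A+C)$ and $\delta=1(T\le A+C)$. We observe $n$ independent copies of $O=(A,Y,\delta,W,Z)$. The true parameters are $\theta_0=(\beta_0^\top,\gamma_0^\top)^\top$ and $H_0$.

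Write $E_1$ and $E_0$ for population expectations given $\pi^*=1$ and $\pi^*=0$, and let $\pi_1=P(\pi^*=1)$. Among the uncured, $T^*$ has distribution function $D$, concentrated on $(\tau_0,\tau)$, and $X^*$ has mean $\mu$ and covariance $\Sigma_X$. Define
$$X^\circ=X^*-\mu,\quad W^\circ=W^*-\mu,\quad V=-\beta_0^\top X^\circ,\quad L=V+\epsilon,\quad U=D(T^*).$$
Let $F_0$, $f_0$ and $Q_0$ be the distribution, density and quantile functions of $L$. Then $U=F_0(L)$ and
$$H_0(t)=Q_0\{D(t)\}-\beta_0^\top\mu. \tag{2}$$
Finally, put $m(u)=E_1(X^\circ\mid U=u)$, $M(u)=\int_0^u m$ and $\bar m=m\circ F_0$.

### 1.3. Organization of This Paper

Section 2 gives the estimators and the main results. Section 3 verifies the conditions for common links, and Section 4 discusses the scope of the results. The conditions and proofs are in the appendices.

## 2. Main Results

### 2.1. Corrected Estimating Equations

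We assume that $\epsilon$ is *self-decomposable*: for each $c\in(0,1)$ it has the law of $c\epsilon+\epsilon_c$, with $\epsilon_c$ independent of $\epsilon$. Its characteristic function $\varphi$ then has no zeros (Sato, 1999, Section 15). Put $\chi(\xi)=\xi\varphi'(\xi)/\varphi(\xi)$.

For $t>0$, the characteristic functions $\{\varphi(\xi)/\varphi(e^{-t/k}\xi)\}^k$ converge to $e^{t\chi(\xi)}$ as $k\to\infty$. Thus $\chi$ is a Lévy exponent. It is smooth under our conditions, so
$$\chi(\xi)=i\xi E\epsilon-\tfrac12\sigma_\chi^2\xi^2+\int(e^{i\xi z}-1-i\xi z)\,\Pi(dz),$$
where $\int|z|^k\Pi(dz)<\infty$ for all $k\ge2$. Define the known linear operators
$$\mathcal Gw(y)=-w'(y)E\epsilon+\tfrac12\sigma_\chi^2w''(y)+\int\{w(y-z)-w(y)+zw'(y)\}\Pi(dz),\qquad \mathcal Lw=yw'+\mathcal Gw.$$
With $\mathcal Fw(\xi)=\int e^{i\xi y}w(y)\,dy$, we have $\mathcal F\mathcal Gw=\chi\mathcal Fw$.

For a compactly supported law $\nu$, let $F_\nu$, $f_\nu$ and $Q_\nu$ describe its convolution with the law of $\epsilon$. Put $v_\nu(y)=\int vf_\epsilon(y-v)\nu(dv)/f_\nu(y)$. The derivative of $\mathcal LF_\epsilon$ has Fourier transform $-\xi\varphi'+\chi\varphi=0$, and $\mathcal LF_\epsilon$ vanishes at $-\infty$. Hence $\mathcal LF_\epsilon=0$. Shifting and mixing gives
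$$\mathcal LF_\nu=v_\nu f_\nu. \tag{3}$$
When $\nu$ is the law of $V$, the function $v_\nu$ equals $v_0=-\beta_0^\top\bar m$. Also, $\int_0^1Q_0m=E_1(X^\circ L)=-\Sigma_X\beta_0$. Using (3) and integrating by parts, we obtain
$$\mathcal LF_0+\{\beta_0^\top M(F_0)\}'=0,\qquad \Sigma_X\beta_0-\int M\{F_0(y)\}\,dy=0. \tag{4}$$
Replacing $X^*$ by $W^*$ leaves $M$ unchanged and adds $\Sigma_\eta$ to $\Sigma_X$. We solve a sample version of (4) in four stages. Below, $c_X$ and $c_\beta$ are known bounds on $|X^*|$ and $|\beta_0|$.

**Stage 1: Weighting.** Let $\widehat R(t)=n^{-1}\sum_i1(A_i\le t\le Y_i)$. Let
$$\widehat S(t)=\prod_{i:\,\delta_i=1,\,Y_i\le t}\Big\{1-\frac1{n\widehat R(Y_i)}\Big\}$$
be the product-limit estimator (Tsai et al., 1987). Put $\widehat\omega(t)=\widehat S(t-)/\widehat R(t)$ and
$$\widehat\pi_1=\frac1n\sum_i\delta_i\widehat\omega(Y_i),\qquad \widehat Eh=\frac1{n\widehat\pi_1}\sum_i\delta_i\widehat\omega(Y_i)h(Y_i,W_i,Z_i).$$
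Set $\widehat D(t)=\widehat E1(T\le t)$, $\widehat\mu=\widehat EW$ and $\widehat\Sigma_X=\widehat E(W-\widehat\mu)(W-\widehat\mu)^\top-\Sigma_\eta$. Let $\widehat E_0$ average over the subjects with $Y_i>\widehat\tau$, where $\widehat\tau$ is the largest observed failure time. Define $\widehat\gamma$ as the maximizer of
$$\widehat\pi_1\widehat E\log G(Z^\top\gamma)+(1-\widehat\pi_1)\widehat E_0\log\{1-G(Z^\top\gamma)\}. \tag{5}$$

**Stage 2: Initial estimation.** For $u\in(0,1)$, let $i(u)$ be the observed failure with $\widehat D(Y_i-)<u\le\widehat D(Y_i)$. Put $\widehat M(u)=\int_0^u(W_{i(u')}-\widehat\mu)\,du'$. Divide $(0,1)$ into cells at the points $G(jn^{-1/3})$, for integers $|j|\le n^{1/3}\log n$. On each cell, let $\widehat m$ be the average slope of $\widehat M$, projected on the ball of radius $2c_X$.

Let $\mathcal P$ be the set of laws on $[-c_V,c_V]$, where $c_V=2c_Xc_\beta$. Choose $(\widetilde\nu,\widetilde\beta)$ to minimize, within $1/n$,
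$$\|v_\nu\circ Q_\nu+\beta^\top\widehat m\|_{L^2(0,1)}+\Big|\int_0^1Q_\nu\widehat m+\widehat\Sigma_X\beta\Big|,\qquad \nu\in\mathcal P,\ |\beta|\le c_\beta. \tag{6}$$
Write $\widetilde F$, $\widetilde f$ and $\widetilde Q$ for the functions associated with $\widetilde\nu$.

**Stage 3: Linear correction.** Fix $a\in(0,1/200]$. Take an integer $J\asymp n^a$, and put $s=J^{-4}$ and $a_n=n^{-0.57}$. Let $I$ be the interval $[\widetilde Q(a_n),\widetilde Q(1-a_n)]$ with its endpoints rounded down to multiples of $1/\log n$. Let $\mathcal S$ consist of the $C^3$ functions that vanish outside $I$ and agree on $I$ with a trigonometric polynomial of period $|I|$ and degree at most $J$.

Let $\kappa_s$ be the $N(0,s^2)$ density, and put $\rho(y)=(1+y^2)^{1/2}$. Let $\mathbb H$ be the Hilbert space of pairs $(r,e)$, with $r$ a function and $e\in\mathbb R^p$, and with squared norm $\|\rho r\|_2^2+|e|^2$. We substitute $(\widetilde F-w,\widetilde\beta+b)$ in (4), linearize and smooth. The resulting residual $\mathcal R(w,b)$ has components
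$$\begin{aligned}\mathcal R_1&=\kappa_s*\mathcal L(\widetilde F-w)+\kappa_s'*\{(\widetilde\beta+b)^\top\widehat M(\widetilde F)-\widetilde\beta^\top\widehat m(\widetilde F)w\},\\ \mathcal R_2&=\widehat\Sigma_X(\widetilde\beta+b)-\int\{\widehat M(\widetilde F)-\widehat m(\widetilde F)w\}\,dy.\end{aligned}$$
Let $(\widehat w,\widehat b)$ minimize $\|\mathcal R(w,b)\|_{\mathbb H}$ over $\mathcal S\times\mathbb R^p$. This is a finite-dimensional linear least squares problem. Put $\widehat\beta=\widetilde\beta+\widehat b$, $\widehat F=\widetilde F-\widehat w$ and $\widehat\theta=(\widehat\beta^\top,\widehat\gamma^\top)^\top$.

**Stage 4: Estimation of $H$.** Following (2), set
$$\widehat H(t)=\inf\{y:\widehat F(y)\ge\widehat D(t)\}-\widehat\beta^\top\widehat\mu.$$

### 2.2. Theoretical Results

**Theorem 2.1.** *Assume (R1)–(R6) in Appendix A, and let $\mathcal T$ be a compact subinterval of $(\tau_0,\tau)$. As $n\to\infty$:*

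1. *$\widehat\theta\stackrel p\to\theta_0$;*
2. *$\sup_{t\in\mathcal T}|\widehat H(t)-H_0(t)|\stackrel p\to0$;*
3. *$\sqrt n(\widehat\theta-\theta_0)=n^{-1/2}\sum_i\psi(O_i)+o_p(1)\stackrel d\to N(0,E\psi\psi^\top)$;*
4. *jointly with part 3, $\sqrt n(\widehat H-H_0)$ converges weakly in $\ell^\infty(\mathcal T)$ to a centered Gaussian process with covariance $E\{\mathcal H(t)\mathcal H(t')\}$.*

*The influence functions $\psi=(\psi_\beta^\top,\psi_\gamma^\top)^\top$ and $\mathcal H(t)$ are given in Appendix B.*

Conditions (C1)–(C6) of Chen (2019) allow censoring to depend on the unobserved covariate. The next result shows that these conditions and normal error are not enough for locally uniform root-$n$ inference by any method.

**Proposition 2.2.** *Let $\epsilon$ have the extreme value law, and let $\eta\sim N(0,\sigma^2)$, $\sigma>0$, be independent of all other variables. Define $P_0$ by $A^*=0$, $Z^*=1$, $\gamma_0=0$, $\beta_0=1$ and $H_0(t)=\log\{t/(1-t)\}$, with $X^*$ uniform on $[0,1]$, $C$ exponential, and $X^*,C,\pi^*,\epsilon$ independent.*

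*There are laws $P_n$, differing from $P_0$ only in the coefficient $\beta_n$ and the joint law of $(X^*,C)$ on $[0,1]\times(0,\infty)$, such that $\beta_n\to\beta_0$, $\sqrt n(\beta_n-\beta_0)\to\infty$, and the total variation distance between the laws of $(O_1,\dots,O_n)$ under $P_n$ and $P_0$ tends to zero. Hence no estimator of $\beta$ has error $O_p(n^{-1/2})$ under both $P_0$ and $P_n$.*

The law $P_0$ itself satisfies (R1)–(R6).

## 3. Examples

We verify the link conditions (R5) and (R6). Let $\Gamma_c$ denote a gamma variable with shape $c$.

*Log-gamma links.* Take $\epsilon=\log\Gamma_c$; the case $c=1$ is proportional hazards. Then $f_\epsilon\propto\exp(cy-e^y)$ is log-concave, and $f_\epsilon^{(k)}/f_\epsilon$ is a polynomial of degree $k$ in $e^y$. This gives (R5). The Lévy density of $\epsilon$ is $e^{-c|z|}/\{|z|(1-e^{-|z|})\}$ on $z<0$. Its product with $|z|$ decreases in $|z|$, which is the criterion for self-decomposability (Sato, 1999, Corollary 15.11). The product formula for the gamma function gives
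$$-\operatorname{Re}\chi(\xi)=\sum_{j\ge0}\frac{\xi^2}{(c+j)^2+\xi^2}\sim\frac{\pi|\xi|}2 .$$

*Log-F links.* Take $\epsilon=\log\Gamma_c-\log\Gamma_{c'}$, with independent terms. Condition (R6) is preserved by reflection and independent sums. The density is proportional to $e^{cy}/(1+e^y)^{c+c'}$, and its logarithm is concave with bounded derivatives, so (R5) holds. The case $c=c'=1$ is proportional odds. Up to a shift, this family contains every link with cumulative hazard $r^{-1}\log(1+re^y)$, $r>0$.

*Probit link.* The standard normal law is self-decomposable with $\chi(\xi)=-\xi^2$, and (R5) is immediate.

## 4. Discussion

Theorem 2.1 replaces knowledge of the extrapolation function and the error law by knowledge of two moments. The known $\Sigma_\eta$ is used only to obtain an asymptotically linear estimator of $\Sigma_X$, and any other such estimator based on the sample may be substituted.

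The theorem is not a generalization of Chen's in every respect. Condition (R3) requires covariate-independent truncation and censoring, and a positive at-risk probability throughout the support of $T^*$. Conditions (R5) and (R6) restrict the link. The tuning exponents were chosen to simplify the proof. We make no claim about efficiency or finite-sample performance.

## Appendix A. Regularity Conditions

* **(R1)** $|X^*|\le c_X$, $|\beta_0|\le c_\beta$, and $Z^*$ is bounded. The matrices $\Sigma_X$ and $E(Z^*Z^{*\top})$ are nonsingular.
* **(R2)** $H_0$ is an increasing bijection from $(\tau_0,\tau)$ onto $\mathbb R$, where $0\le\tau_0<\tau<\infty$. Given $\pi^*=1$, $\epsilon$ has law $F_\epsilon$ and is independent of $X^*$.
* **(R3)** $(A^*,C)$ is independent of $(\pi^*,T^*,X^*,Z^*,\eta)$. The function $K(t)=P(A^*\le t\le A^*+C)$ is bounded away from zero on $(\tau_0,\tau)$.
* **(R4)** $E_1(\eta\mid X^*,T^*)=0$, $E_1(\eta\eta^\top)=\Sigma_\eta$, and $E_1(|\eta|^4\mid T^*)$ is bounded.
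* **(R5)** $f_\epsilon$ is positive, smooth and log-concave. For each $k$, $|f_\epsilon^{(k)}|\le c_kf_\epsilon(1+|\log f_\epsilon|)^k$ for some constant $c_k$.
* **(R6)** $\epsilon$ is self-decomposable, and $\Omega=-\operatorname{Re}\chi$ satisfies $\liminf_{|\xi|\to\infty}\Omega(\xi)/|\xi|>0$.

## Appendix B. Proof of Theorem 2.1

We write $\lesssim$ for inequality up to a constant, and $O_p^*(r_n)$ for $O_p(r_n\log^kn)$ with some fixed $k$. The sample mean is $\mathbb P_n$, and $\bar u=\min(u,1-u)$.

### B.1. Analytic lemmas

**Lemma B.1.** *Let $\lambda_\nu=G^{-1}(F_\nu)$ and $\lambda_0=G^{-1}(F_0)$. Then $v_0'\ge0$. For each $k$, uniformly in $\nu\in\mathcal P$,*
$$|\lambda_\nu(0)|\lesssim1,\quad 1\lesssim\lambda_\nu'\lesssim1+|\lambda_\nu|,\quad |f_\nu^{(k)}|\lesssim f_\nu(1+|\lambda_\nu|)^k,\quad |\bar m^{(k)}|\lesssim(1+|\lambda_0|)^k.$$

*Proof.* Put $l=1+|\log f_\epsilon|$. By (R5), $|l'|\lesssim l$, so $l(y-v)\asymp l(y)$ for bounded $v$. Log-concavity gives $F_\epsilon(1-F_\epsilon)\lesssim f_\epsilon$. Also, $f_\epsilon\ge f_\epsilon(y)/2$ within a distance of order $1/l(y)$ from $y$, so $F_\epsilon(1-F_\epsilon)\gtrsim f_\epsilon/l$.

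Clearly $F_\nu(0)$ is bounded away from 0 and 1. Mixing the preceding bounds, separately for $y\le0$ and $y\ge0$, gives $f_\nu/l\lesssim F_\nu(1-F_\nu)\lesssim f_\nu$. Thus $1\lesssim\lambda_\nu'\lesssim l$. Since $e^{-|\lambda_\nu|}\lesssim f_\nu\lesssim e^{-cl}$ for some $c>0$, we have $l\lesssim1+|\lambda_\nu|$.

The derivative bounds now follow by differentiating $f_\nu$ and $\bar m=E_1\{X^\circ f_\epsilon(\cdot-V)\}/f_0$. Finally, $v_0'(y)$ is the covariance of $V$ and $(\log f_\epsilon)'(y-V)$ given $L=y$. Both are nondecreasing in $V$, so $v_0'\ge0$. ∎

In particular, $\rho\lesssim1+|\lambda_\nu|$ and $e^{-|\lambda_\nu|}\lesssim f_\nu\lesssim e^{-|\lambda_\nu|}(1+|\lambda_\nu|)$. The tails of $F_\nu$ and all derivatives of $f_\nu$ therefore decay exponentially, uniformly in $\nu$. Since $m$ is bounded and $m'=(\bar m'/f_0)\circ Q_0$,
$$|m(u')-m(u)|\lesssim\min\{1,\ |u'-u|\,\bar u^{-1}\log(e/\bar u)\}. \tag{B.1}$$
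Because $f_\epsilon>0$, the law of $X^\circ$ given $L$ is equivalent to its marginal law. So $E_1\operatorname{var}(X^\circ\mid U)$ is positive definite, and for $d\in L^2(0,1)$,
$$E_1\{d(U)+b^\top X^\circ\}^2=\|d+b^\top m\|_2^2+b^\top E_1\operatorname{var}(X^\circ\mid U)\,b\gtrsim\|d\|_2^2+|b|^2. \tag{B.2}$$

**Lemma B.2 (monotonicity).** *For $\nu,\nu'\in\mathcal P$,*
$$\int_0^1(Q_\nu-Q_{\nu'})(v_\nu\circ Q_\nu-v_{\nu'}\circ Q_{\nu'})\ge\|Q_\nu-Q_{\nu'}\|_2^2.$$

*Proof.* Let $Q_{\nu,c}$ be the quantile function of $cV_\nu+\epsilon$, where $V_\nu\sim\nu$ is independent of $\epsilon$. By self-decomposability, this variable has the law of $cQ_\nu(U)+\epsilon_c$, with $\epsilon_c$ independent of $U$. Use the same $U$ and $\epsilon_c$ for $\nu'$. The quantile coupling minimizes mean squared distance, so
$$\|Q_{\nu,c}-Q_{\nu',c}\|_2^2\le c^2\|Q_\nu-Q_{\nu'}\|_2^2,$$
with equality at $c=1$. Implicit differentiation shows that $\partial_cQ_{\nu,c}$ is bounded by $c_V$ and equals $v_\nu\circ Q_\nu$ at $c=1$. Comparing left derivatives at $c=1$ proves the claim. ∎

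The linearization of (4) at the truth is
$$\mathcal B(w,b)=\Big(Bw+b^\top\bar mf_0,\ \Sigma_Xb+\int\bar mw\Big),\qquad Bw=-\mathcal Lw+(v_0w)'.$$
By Taylor's formula and the moments of $\Pi$,
$$\|\rho\mathcal Gw\|_2\lesssim\|\rho w'\|_2+\|\rho w''\|_2. \tag{B.3}$$
Thus $\mathcal B$ maps $C_c^3\times\mathbb R^p$ into $\mathbb H$.

**Lemma B.3 (stability).** *For each compact interval $\mathcal Y$, uniformly in $(w,b)\in C_c^3\times\mathbb R^p$,*
$$|b|+\|w\|_2+\|w'\|_{L^2(\mathcal Y)}\lesssim\|\mathcal B(w,b)\|_{\mathbb H}.$$

*Proof.* Write $(r,e)=\mathcal B(w,b)$ and $N=\|(r,e)\|_{\mathbb H}$. Note that $\|r\|_1\lesssim N$.

*Bound on $b$.* We use a relative entropy inequality of the kind in Michel et al. (2005). Put $\mathcal Aw=w-Bw=\mathcal Gw+\{(y-v_0)w\}'$ and $d=w/f_0$. By (3), $\mathcal Af_0=0$.

If $\Phi$ is smooth and convex with $\Phi(0)=0$, the map $(w,f)\mapsto f\Phi(w/f)$ is convex and homogeneous of degree one. Applying this to each term of $\mathcal A$ gives the pointwise inequality
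$$\mathcal A\{f_0\Phi(d)\}\ge\Phi'(d)\mathcal Aw+\{\Phi(d)-d\Phi'(d)\}\mathcal Af_0=\Phi'(d)\mathcal Aw.$$
The left side integrates to zero. Hence, for bounded $j=\Phi'$,
$$\int j(d)(d+b^\top\bar m)f_0\le\|j\|_\infty\|r\|_1. \tag{B.4}$$
This extends to bounded pointwise limits of such functions $j$.

Let $c_b=2c_X|b|$, which bounds $|b^\top\bar m|$. Taking $j(d)=\operatorname{sgn}(d)1(|d|>c_b)$ gives $\int(|d|-c_b)_+f_0\le\|r\|_1$. Next let $j(d)$ be $d$ truncated at $\pm c_b$. Then (B.4) and the definition of $e$ give, respectively,
$$\int\{j(d)^2+j(d)b^\top\bar m\}f_0\le c_b\|r\|_1,\qquad \int j(d)b^\top\bar mf_0+b^\top\Sigma_Xb\le|b||e|+c_b\|r\|_1.$$
Adding these yields $E_1[j\{d(L)\}+b^\top X^\circ]^2\lesssim|b|N$. By (B.2), $|b|\lesssim N$, and hence $\|Bw\|_2\lesssim N$.

*Bound on $w$.* Integration by parts gives
$$\int wBw=\frac12\int(1+v_0')w^2+\frac1{2\pi}\int\Omega|\mathcal Fw|^2.$$
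Since $v_0'\ge0$ and $\Omega\ge0$, we get $\|(1+\Omega^{1/2})\mathcal Fw\|_2\lesssim N$.

*Bound on $w'$.* The Lévy representation and Cauchy–Schwarz give $|\chi'|\lesssim1+\Omega^{1/2}$. The function $\Omega^{1/2}$ is subadditive and $O(|\xi|)$. Therefore
$$|\chi(\xi)-\chi(\xi')|\lesssim(1+|\xi-\xi'|)^2\{1+\Omega(\xi')^{1/2}\}.$$
Choose $\vartheta\in C_c^\infty$ equal to one on $\mathcal Y$, and put $w_1=\vartheta w$. Young's inequality in the Fourier domain gives $\|\mathcal Gw_1-\vartheta\mathcal Gw\|_2\lesssim N$. If $g\in C_c^\infty$ equals $v_0-y$ on the support of $\vartheta$, it follows that $\|gw_1'-\mathcal Gw_1\|_2\lesssim N$.

Take the inner product of $gw_1'-\mathcal Gw_1$ with $\mathcal F^{-1}(|\xi|\mathcal Fw_1)$. By (R6), the term $-\mathcal Gw_1$ contributes at least $c\|w_1'\|_2^2-c'\|w_1\|_2^2$, with $c>0$. After symmetrization, the other term is a quadratic form in $\mathcal Fw_1$ with kernel proportional to
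$$\mathcal Fg(\xi-\xi')\,(\xi|\xi'|-\xi'|\xi|).$$
The last factor vanishes when $\xi\xi'\ge0$, and otherwise its modulus is at most $(\xi-\xi')^2$. The form is thus $O(\|w_1\|_2^2)$. We conclude that $\|w_1'\|_2^2\lesssim N\|w_1'\|_2+N^2$, which proves the lemma. ∎

### B.2. Sampling lemmas

We use Theorem 5.2 of Chernozhukov et al. (2014). Consider a pointwise measurable class with envelope $F$, uniform entropy integral $\mathcal J$, and $L^2$ norms at most $\sigma\|F\|_2$, where $\sigma\le1$. The theorem bounds the expected supremum of its empirical process by a constant times
$$\mathcal J(\sigma)\|F\|_2+\frac{\mathcal J(\sigma)^2\,\|\max_iF(O_i)\|_2}{\sigma^2\sqrt n}.$$
Apply this to the functions $h(O)g(Y)$, with $h$ fixed and $g$ uniformly bounded in supremum norm and variation. Here $\mathcal J(\sigma)\lesssim\sigma^{1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). If $Eh^4<\infty$, taking $\sigma\asymp n^{-0.15}$ gives
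$$\sup_{g:\,E(hg)^2\lesssim n^{-0.3}}|(\mathbb P_n-E)hg|=O_p(r_n),\qquad r_n=n^{-0.575}. \tag{B.5}$$
If only $Eh^2<\infty$, letting $\sigma\to0$ slowly gives the bound $o_p(n^{-1/2})$.

Let $S(t)=P(\widetilde T\ge t)$, $\Lambda=-\log S$, $R(t)=P(A\le t\le Y)$ and $\omega=S/R$. Define
$$\alpha(O,t)=1-\frac{1(A\le t\le Y)}{R(t)}-\frac{\delta1(Y<t)}{R(Y)}+\int_{\tau_0}^t\frac{1(A\le t'\le Y)}{R(t')}\,d\Lambda(t').$$
For a function $h$ of $(T,W,Z)$, put
$$\Psi[h](O)=\pi_1^{-1}\delta\omega(Y)\{h(Y,W,Z)-E_1h\}+E_1\{(h-E_1h)\alpha(O,T^*)\},$$
where $O$ is held fixed in the last expectation.

**Lemma B.4.** *We have $E\Psi[h]=0$ and $E|\Psi[h]|^k\lesssim E_1|h|^k$ for $k=1,2,4$. If $E_1h^2<\infty$, then*
$$\widehat Eh-E_1h=\mathbb P_n\Psi[h]+o_p(n^{-1/2}).$$
*For $h=1(T\le t)$ and $h=W^\circ1(T\le t)$, the remainder is $O_p(r_n)$ uniformly in $t$. The estimator $\widehat\pi_1$ has influence function $\psi_\pi=\delta\omega(Y)-\pi_1+\pi_1E_1\alpha(O,T^*)$.*

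*Proof.* By (R3), $R=KS/P(\widetilde T\ge A^*)$ and $E(\delta\omega h)=\pi_1E_1h$. Since $S\ge1-\pi_1>0$, the functions $\omega$, $1/\omega$, $1/R$ and $\alpha$ are bounded on $(\tau_0,\tau)$. Also $P(\delta=1,Y\in dt)=R\,d\Lambda$, so $E\alpha(O,t)=0$. This proves the first assertions.

The function $1/\widehat R-1/R$ has supremum $O_p(n^{-1/2})$ and variation $O_p(1)$. Apply (B.5) in the expansion
$$-\log\widehat S(t-)=\mathbb P_n\{\delta1(Y<t)/\widehat R(Y)\}+O_p(n^{-1}).$$
This gives $\widehat\omega(t)/\omega(t)-1=\mathbb P_n\alpha(\cdot,t)+O_p(r_n)$ uniformly in $t$. The class $\{\alpha(\cdot,t)\}$ is Donsker, since its paths in $t$ have uniformly bounded variation. Thus $\widehat\omega-\omega$ also has supremum $O_p(n^{-1/2})$ and variation $O_p(1)$. A second use of (B.5) gives
$$\mathbb P_n(\delta\widehat\omega h)=\mathbb P_n(\delta\omega h)+\pi_1E_1\{h\,\mathbb P_n\alpha(\cdot,T^*)\}$$
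up to the stated remainders. Dividing by the case $h=1$ completes the proof. ∎

**Lemma B.5.** *We have $\|\widehat m-m\|_2=O_p^*(n^{-1/3})$. Uniformly over $|u-u_0|\le n^{-0.3}$,*
$$\widehat M(u)-M(u)=\mathbb P_n\Psi\big[\{W^\circ-m(u_0)\}\{1(U\le u_0)-u_0\}\big]+O_p^*(r_n).$$

*Proof.* The class $\{\delta\omega u^{-1/4}1(U\le u)\}$ is VC-subgraph with a square-integrable envelope, and so is its analogue at $u=1$. Since $\widehat\omega/\omega=1+O_p(n^{-1/2})$, uniformly in $u$ we have
$$|\widehat E1(U\le u)-u|\le O_p(n^{-1/2})\,\bar u^{1/4}. \tag{B.6}$$
Put $U_n(u)=D(Y_{i(u)})$. All weights in $\widehat E$ are uniformly $O_p(1/n)$, so (B.6) implies
$$|U_n(u)-u|\le O_p(1)\,(n^{-1/2}\bar u^{1/4}+n^{-2/3}). \tag{B.7}$$
Use (B.1) and (B.7), splitting at $\bar u=n^{-2/3}$. This gives
$$\|m\circ U_n-m\|_2^2=O_p^*(n^{-2/3}),\qquad \sup_u|M(U_n)-M(u)-m(u)(U_n-u)|=O_p^*(n^{-2/3}). \tag{B.8}$$

Given all $(A_i,Y_i,\delta_i)$, the variables $W_i-\mu-m\{D(Y_i)\}$ of the observed failures are independent and centered, with bounded variances. Their cell averages have conditional expected squared $L^2$ norm of order at most the number of cells times the largest weight. This is $O_p^*(n^{-2/3})$. By (B.1), averaging $m$ over the cells changes it by $O(n^{-1/3}\log n)$ in $L^2$. Averaging and projection are contractions, and $\widehat\mu-\mu=O_p(n^{-1/2})$. Together with (B.8), these facts prove the first claim.

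By (R4), $\max_i\delta_i|W_i|=O_p(n^{1/4})$. Hence (B.8) gives, uniformly in $u$,
$$\widehat M(u)-M(u)=(\widehat E-E_1)\big[\{W^\circ-m(u)\}1\{U\le U_n(u)\}-uW^\circ\big]+O_p^*(n^{-2/3}).$$
We have $|U_n(u)-u_0|\le2n^{-0.3}$ with probability tending to one. By Lemma B.4 and (B.5), replacing $U_n(u)$ by $u_0$ costs $O_p(r_n)$; the part of $\Psi$ involving $\alpha$ contributes only $O_p(n^{-0.8})$. By (B.1) and (B.6), replacing $m(u)$ by $m(u_0)$ costs $O_p^*(n^{-1/2-0.3/4})=O_p^*(r_n)$. Replacing $uW^\circ$ by $u_0W^\circ$ costs $O_p(n^{-0.8})$. Lemma B.4 and $\Psi[1]=0$ finish the proof. ∎

### B.3. Expansion of the estimator

*Step 1: the initial rate.* Put $\Delta=\widetilde Q-Q_0$ and $b=\widetilde\beta-\beta_0$. By Lemmas B.4 and B.5, criterion (6) is uniformly within $O_p^*(n^{-1/3})$ of its population version, which vanishes at the truth. The population residuals
$$e_1=v_{\widetilde\nu}\circ\widetilde Q-v_0\circ Q_0+b^\top m,\qquad e_2=\int\Delta m+\Sigma_Xb$$
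therefore have norms $O_p^*(n^{-1/3})$. Lemma B.2 gives
$$\int\Delta e_1+b^\top e_2\ge E_1\{\Delta(U)+b^\top X^\circ\}^2.$$
By (B.2) and Cauchy–Schwarz,
$$\|\Delta\|_2+|\widetilde\beta-\beta_0|=O_p^*(n^{-1/3}). \tag{B.9}$$

Let $w^*=\widetilde F-F_0$ and $b^*=\beta_0-\widetilde\beta$. Since $\|w^*\|_1=\|\Delta\|_1$, the exponential tails give $\|\rho w^*\|_1=O_p^*(n^{-1/3})$. The interpolation inequality $\|w\|_\infty\lesssim\|w\|_1^{10/11}\|w^{(10)}\|_\infty^{1/11}$ gives $\|w^*\|_\infty=o_p(n^{-0.3})$.

*Step 2: estimates on $I$.* By Lemma B.1, $\Delta\circ G$ is bounded and Lipschitz. Hence $|\Delta\{G(z)\}|^3\lesssim e^{|z|}\|\Delta\|_2^2$, and
$$\sup_{|z|\le0.6\log n}|\Delta\{G(z)\}|=O_p^*(n^{-1/45}).$$
Each endpoint of $I$ therefore takes one of two deterministic values, with probability tending to one. The expansions below hold for each of the four resulting sequences of intervals, with the same influence functions. We may thus treat $I$ as deterministic.

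Put $\widetilde\lambda=G^{-1}(\widetilde F)$. Within $O(1/\log n)$ of the endpoints of $I$, both $|\widetilde\lambda|$ and $|\lambda_0|$ equal $\log(1/a_n)+O(1)$. On $I$ we have $\rho\lesssim\log n$ and $\widetilde f\gtrsim a_n$. The identity $\lambda_0\{y-\Delta(\widetilde F(y))\}=\widetilde\lambda(y)$ gives $|\widetilde\lambda-\lambda_0|\lesssim|\Delta(\widetilde F)|\log n=o_p(1)$ there. Consequently, on $I$ and for $u$ between $\widetilde F$ and $F_0$,
$$|w^*|\lesssim\widetilde f\,|\Delta(\widetilde F)|\log n,\qquad |m(u)-m(\widetilde F)|\lesssim|\Delta(\widetilde F)|\log^2n.$$
Substitute $u=\widetilde F(y)$, and use Cauchy–Schwarz, (B.9) and Lemma B.5. We obtain
$$\|\widehat m(\widetilde F)-\bar m\|_{L^2(I)}=O_p^*(n^{-1/3}a_n^{-1/2})=O_p(n^{-0.048}), \tag{B.10}$$
$$\int_I\rho\,|M(\widetilde F)-M(F_0)-\widehat m(\widetilde F)w^*|=O_p^*(n^{-2/3}).$$
Outside $I$, the last integrand is $O(\rho|w^*|)$, and its integral is $O_p^*(a_n)$ by Lemma B.1.

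Define
$$h_y=\{W^\circ-\bar m(y)\}\{1(L\le y)-F_0(y)\},\quad \zeta_n(y)=\mathbb P_n\Psi[h_y],\quad \mathcal E=\widehat M(\widetilde F)-\widehat m(\widetilde F)w^*-M(F_0).$$
Since $E|\zeta_n|^2\lesssim F_0(1-F_0)/n$, both $\|\rho\zeta_n\|_1$ and $\|\rho\zeta_n\|_2$ are $O_p(n^{-1/2})$. For $|y|\le\log^2n$, apply Lemma B.5 with $u=\widetilde F(y)$ and $u_0=F_0(y)$. The remaining $y$ are negligible, by the exponential tails and the bound $|\widehat M(u)|\le2\bar u\max_i\delta_i|W_i|$. Thus
$$\|\rho(\mathcal E-\zeta_n)\|_1=O_p^*(a_n),\qquad \|\rho\{\widehat M(\widetilde F)-M(F_0)\}\|_1=O_p^*(n^{-1/3}). \tag{B.11}$$

*Step 3: the residual.* Young's inequality and $\rho(y+z)\le2\rho(y)\rho(z)$ give
$$\|\rho(\kappa_s'*g)\|_2\lesssim\min(s^{-1}\|\rho g\|_2,\ s^{-3/2}\|\rho g\|_1),\qquad \|\rho(\kappa_s*g-g)\|_2\lesssim s\|\rho g'\|_2. \tag{B.12}$$
By (4),
$$\mathcal R(w^*,b^*)=\Big(\kappa_s'*\{\beta_0^\top\mathcal E+b^{*\top}\widehat m(\widetilde F)w^*\},\ (\widehat\Sigma_X-\Sigma_X)\beta_0-\int\mathcal E\Big).$$
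By (B.9), (B.11) and (B.12), this is within $O_p^*(J^6a_n)=o_p(n^{-1/2})$ in $\mathbb H$ of
$$\mathcal N_n=\Big(\kappa_s'*\beta_0^\top\zeta_n,\ (\widehat\Sigma_X-\Sigma_X)\beta_0-\int\zeta_n\Big).$$
Moreover, $\|\mathcal N_n\|_{\mathbb H}=O_p(J^4n^{-1/2})$.

We next approximate $w^*$ by an element $w^\circ$ of $\mathcal S$. Multiply $w^*$ by a smooth cutoff that is supported in $I$ and equals one except within $1/\log n$ of its endpoints. Every derivative of the product is bounded by a power of $\log n$. Its Fourier partial sum of degree $J$ on $I$ therefore has $C^3$ error $O(J^{-k})$ for every $k$. Subtracting a trigonometric polynomial of degree two, of the same size, restores the four endpoint conditions. Call the result $w^\circ$.

By Lemma B.1, the functions $\rho^2(w^\circ-w^*)^{(j)}$, $j\le2$, are $O_p^*(a_n)$ in $L^1$, $L^2$ and $L^\infty$. By (B.3) and (B.12),
$$\mathcal R(w^\circ,b^*)=\mathcal N_n+o_p(n^{-1/2}). \tag{B.13}$$
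Let $\mathbb H_0$ be the closure of $\mathcal B(C_c^3\times\mathbb R^p)$ in $\mathbb H$. The same construction approximates every fixed function in $C_c^\infty$. Together with mollification, this shows that the orthogonal projections onto $\mathcal B(\mathcal S\times\mathbb R^p)$ converge strongly to the identity on $\mathbb H_0$.

*Step 4: least squares.* Give $\mathcal S\times\mathbb R^p$ the norm $\|\mathcal B(w,b)\|_{\mathbb H}$, so that $\mathcal B$ is an isometry. Let $\mathcal B_s$ be $\mathcal B$ with its first component convolved with $\kappa_s$, and let $\widehat{\mathcal B}$ be the linear part of $\mathcal R$.

For $w\in\mathcal S$, we have $\|w^{(j)}\|_2\lesssim J^j\|w\|_2$ for $j\le3$, and $\|w\|_\infty\lesssim J^{1/2}\|w\|_2$. By Lemmas B.1 and B.3, (B.3) and (B.12), the operator norm $\|\mathcal B_s-\mathcal B\|$ is at most $sJ^3$ times a power of $\log n$. It therefore tends to zero.

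The components of $(\widehat{\mathcal B}-\mathcal B_s)(w,b)$ are
$$\kappa_s'*\big[b^\top\{\widehat M(\widetilde F)-M(F_0)\}-\{\widetilde\beta^\top\widehat m(\widetilde F)-\beta_0^\top\bar m\}w\big],\qquad (\widehat\Sigma_X-\Sigma_X)b+\int\{\widehat m(\widetilde F)-\bar m\}w.$$
By (B.9)–(B.12), $\|\widehat{\mathcal B}-\mathcal B_s\|=O_p^*(J^{4.5}n^{-0.048})$.

Both operators are close to an isometry. Their least squares inverses $\widehat{\mathcal B}^+$ and $\mathcal B_s^+$ are therefore bounded and differ by the same order. Since $J^{8.5}n^{-0.048}\lesssim n^{-0.005}$, (B.13) yields
$$(\widehat w-w^\circ,\ \widehat\beta-\beta_0)=-\widehat{\mathcal B}^+\mathcal R(w^\circ,b^*)=-\mathcal B_s^+\mathcal N_n+o_p(n^{-1/2}). \tag{B.14}$$

### B.4. The four assertions

**Proof of Theorem 2.1 (1).** By (B.14) and Lemma B.3, $\widehat\beta-\beta_0=O_p(J^4n^{-1/2})=o_p(1)$.

For bounded $h$, condition (R3) gives $E[1(Y>t)\{h(Z)-E_0h\}]=O\{1-D(t)\}$, because cured subjects contribute zero. Also, $1-D(\widehat\tau)=O_p(1/n)$. Asymptotic equicontinuity as $t\uparrow\tau$ then gives
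$$\widehat E_0h-E_0h=\mathbb P_n\Psi_0[h]+o_p(n^{-1/2}),\qquad \Psi_0[h]=\frac{1(Y\ge\tau)\{h(Z)-E_0h\}}{P(Y\ge\tau)}. \tag{B.15}$$
Here $P(Y\ge\tau)\ge\inf_{(\tau_0,\tau)}R>0$. The concave criterion (5) thus converges pointwise in probability to the population logistic log-likelihood. By (R1), that function has the unique maximizer $\gamma_0$. Hence $\widehat\gamma\stackrel p\to\gamma_0$.

**Proof of Theorem 2.1 (2).** By (B.14) and Lemma B.3, $\|\widehat w-w^\circ\|_\infty=O_p(J^{4.5}n^{-1/2})$. So $\widehat F-F_0=w^*-\widehat w$ tends to zero uniformly on $\mathbb R$, in probability. The estimators $\widehat D$, $\widehat\beta$ and $\widehat\mu$ are consistent, the first uniformly. Since $F_0$ is continuous and strictly increasing, the claim follows from (2).

**Proof of Theorem 2.1 (3).** We use Riesz representers, as in sieve estimation (Shen, 1997). Let $\ell(w,b)$ be either $b_j$ or $w(y)$. By Lemma B.3, there is a unique $g_\ell\in\mathbb H_0$ such that
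$$\ell(w,b)=\langle g_\ell,\mathcal B(w,b)\rangle_{\mathbb H}\quad\text{on }C_c^3\times\mathbb R^p.$$
We denote it by $g_j$ or $g_y$. Define the deterministic element $g_{n,\ell}\in\mathbb H$ by $\ell(\mathcal B_s^+\,\cdot)=\langle g_{n,\ell},\cdot\rangle_{\mathbb H}$. With $\mathcal B$ in place of $\mathcal B_s$, this element would be the projection of $g_\ell$ onto $\mathcal B(\mathcal S\times\mathbb R^p)$. Steps 3 and 4 therefore give $g_{n,\ell}\to g_\ell$.

For $g=(r,e)\in\mathbb H$, put $k=\kappa_s*(\rho^2r)$, with $k=\rho^2r$ when $s=0$. Define
$$\begin{aligned}\Upsilon_s(g)={}&\beta_0^\top\Big[\{W^\circ-\bar m(L)\}k(L)+\int_0^Lk\bar m'-W^\circ E_1k(L)\Big]\\&+e^\top\Big[W^\circ W^{\circ\top}\beta_0+W^\circ(L-E_1L)-\int_0^L\bar m\Big].\end{aligned}$$
Integration by parts, Fubini's theorem, Lemma B.4 and $\Psi[1]=0$ show that
$$\langle g,\mathcal N_n\rangle_{\mathbb H}=\mathbb P_n\Psi[\Upsilon_s(g)]+o_p(n^{-1/2}), \tag{B.16}$$
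uniformly over bounded sets of $g$. The remainder comes only from $\widehat\Sigma_X$.

We have $\|k/\rho\|_2\lesssim\|g\|_{\mathbb H}$ and, for $s>0$, $\|k/\rho\|_\infty\lesssim s^{-1/2}\|g\|_{\mathbb H}$. By Lemma B.1, $\rho^4f_0$ is bounded and $\int_0^L\rho^2|\bar m'|^2$ has moments of all orders. Cauchy–Schwarz and (R4) then give $E_1\Upsilon_s(g)^2\lesssim\|g\|_{\mathbb H}^2$. Since $\kappa_s$ is an approximate identity in $L^2(\rho^{-2}dy)$, the same bounds give $\Upsilon_s(g_{n,\ell})\to\Upsilon_0(g_\ell)$ in $L^2$.

By (B.14) and (B.16), $\widehat\beta$ is asymptotically linear with
$$\psi_{\beta,j}=-\Psi[\Upsilon_0(g_j)].$$
For $\widehat\gamma$, put $h_0=ZG(Z^\top\gamma_0)$, $h_1=Z-h_0$ and $\mathcal I=E\{Z^*Z^{*\top}G'(Z^{*\top}\gamma_0)\}$. The Hessian of (5) is uniformly Lipschitz in $\gamma$ and converges to $-\mathcal I$ at $\gamma_0$. A Taylor expansion of the score, with Lemma B.4 and (B.15), gives the influence function
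$$\psi_\gamma=\mathcal I^{-1}\big\{\pi_1\Psi[h_1]-(1-\pi_1)\Psi_0[h_0]+(E_1h_1+E_0h_0)\psi_\pi\big\}.$$
The central limit theorem proves the claim.

**Proof of Theorem 2.1 (4).** Fix a compact interval $\mathcal Y$. By Lemma B.3, (B.14) and (B.16), uniformly on $\mathcal Y$,
$$\sqrt n(\widehat F-F_0)(y)=\sqrt n\,\mathbb P_n\Psi[\Upsilon_s(g_{n,y})]+o_p(1). \tag{B.17}$$
For each fixed $y$, the right side equals $\sqrt n\,\mathbb P_n\Psi[\Upsilon_0(g_y)]+o_p(1)$. It remains to prove tightness.

Since $|w(y)-w(y')|\le|y-y'|^{1/2}\|w'\|_{L^2(\mathcal Y)}$, Lemma B.3 gives
$$\|g_{n,y}-g_{n,y'}\|_{\mathbb H}\lesssim|y-y'|^{1/2}.$$
Write $g_{n,y}=(r_{n,y},e_{n,y})$. The contribution of $e_{n,y}$ to (B.17) is a uniformly Hölder deterministic vector times an $O_p(1)$ random vector, so it is tight.

For the other component, the bounds on $k$ above give $E_1\Upsilon_s(r,0)^4\lesssim s^{-1}\|\rho r\|_2^4$. Hence
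$$E\big|\sqrt n\,\mathbb P_n\Psi[\Upsilon_s(r_{n,y}-r_{n,y'},0)]\big|^4\lesssim\{1+(ns)^{-1}\}|y-y'|^2.$$
Kolmogorov's criterion gives tightness in $C(\mathcal Y)$.

Put $y_t=Q_0\{D(t)\}$, and choose $\mathcal Y$ to contain all $y_t$, $t\in\mathcal T$, in its interior. By part (2), $\widehat y_t=\widehat H(t)+\widehat\beta^\top\widehat\mu$ converges to $y_t$ uniformly. By continuity, $\widehat F(\widehat y_t)=\widehat D(t)$. Asymptotic equicontinuity of (B.17) gives, uniformly on $\mathcal T$,
$$f_0(y_t)(\widehat y_t-y_t)=(\widehat D-D)(t)-(\widehat F-F_0)(y_t)+o_p(n^{-1/2}).$$
The class $\{\Psi[1(T\le t)]\}$ is Donsker, again by bounded variation in $t$. Together with Lemma B.4 and (2), this proves joint weak convergence, with
$$\mathcal H(t)=\frac{\Psi[1(T\le t)-\Upsilon_0(g_{y_t})]}{f_0(y_t)}-\mu^\top\psi_\beta-\beta_0^\top\Psi[W].\qquad∎$$

## Appendix C. Proof of Proposition 2.2

We use the fact that normal convolutions are entire functions, as Stefanski (1989) did in studying unbiased estimating functions. We first show that if $g(O)\in L^2(P_0)$ and $E(g\mid X^*,C)=0$, then $g=0$.

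For $t<1$, use the time scale $z=e^{H_0(t)}$. The conditional survival function and density are
$$S(z,x)=\tfrac12\{1+\exp(-ze^x)\},\qquad f(z,x)=\tfrac12e^x\exp(-ze^x).$$
Let $a_j(z,x)$ be the mean of $g$ over $W\sim N(x,\sigma^2)$, with the time fixed at $z$ and $\delta=j$. For almost every $z$, Cauchy–Schwarz shows that $a_j(z,\cdot)$ is entire and
$$|a_j(z,x)|\le N_j(z)\exp\{(|x|+1)^2/(2\sigma^2)\},\qquad x\in\mathbb C. \tag{C.1}$$
Here $N_j(z)^2$ is the corresponding mean of $g^2$, averaged over $x\in[0,1]$. It is locally integrable on $[0,\infty)$. The hypothesis on $g$ gives, for almost every $z$,
$$\int_0^za_1(z',x)f(z',x)\,dz'+a_0(z,x)S(z,x)=0. \tag{C.2}$$
This holds first for almost every $x\in[0,1]$, and then for every complex $x$ by analyticity.

Fix $z_0>0$ and a circle $|x|=r$ on which $S(z_0,\cdot)$ has no zero. For $z$ near $z_0$, solve (C.2) for $a_0$ on this circle and apply Cauchy's formula. This shows that $a_0$ has a version that is absolutely continuous in $z$, with derivative holomorphic in $|x|<r$. Such radii $r$ can be arbitrarily large. Differentiating (C.2) therefore gives
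$$(a_1-a_0)f=-S\,\partial_za_0$$
for almost every $z$ and all $x$.

Since $f$ has no zeros, $a_1-a_0$ vanishes wherever $ze^x=(2k+1)\pi i$, $k\in\mathbb Z$. The number of these points in $|x|\le r$ grows exponentially in $r$. By Jensen's formula, a nonzero entire function with the growth in (C.1) has only $O(r^2)$ zeros there. Hence $a_1=a_0$ and $\partial_za_0=0$, and (C.2) gives $a_1=a_0=0$. For $C\ge1$, the hypothesis then shows that the corresponding means for censored observations also vanish. Completeness of the normal location family yields $g=0$.

It follows that the functions $E\{k(X^*,C)\mid O\}$, with $k$ bounded and centered, are dense among the centered square-integrable functions of $O$. The complete-data score for $\beta$ is $\dot l=\pi^*X^*(1-e^\epsilon)$. For each integer $j$, we can thus choose $k$ with
$$\|E(\dot l+k\mid O)\|_2\le j^{-2}.$$

Consider the path on which $\beta=1+h$ and the density of $(X^*,C)$ is multiplied by $1+hk$. Along this path, censoring remains independent of the failure time given $X^*$. The complete-data model is differentiable in quadratic mean with score $\dot l+k$. The observed-data model is then differentiable in quadratic mean with score $E(\dot l+k\mid O)$ (van der Vaart, 1998, Section 25.5.2).

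At $h=j/\sqrt n$, the Hellinger bound for product measures shows that the total variation distance between the two sample laws has upper limit at most $1/(2j)$. Letting $j=j_n\to\infty$ sufficiently slowly gives the required laws $P_n$. ∎

## References

Arras, B. and Houdré, C. (2019). *On Stein's Method for Infinitely Divisible Laws with Finite First Moment*. Springer.

Averkamp, R. and Houdré, C. (2006). Stein estimation for infinitely divisible laws. *ESAIM: Probability and Statistics*, 10, 269–276.

Bertrand, A., Legrand, C., Carroll, R. J., de Meester, C. and Van Keilegom, I. (2017). Inference in a survival cure model with mismeasured covariates using a simulation-extrapolation approach. *Biometrika*, 104, 31–50.

Chen, C.-M., Shen, P.-S., Wei, J. C.-C. and Lin, L. (2017). A semiparametric mixture cure survival model for left-truncated and right-censored data. *Biometrical Journal*, 59, 270–290.

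Chen, L.-P. (2019). Semiparametric estimation for cure survival model with left-truncated and right-censored data and covariate measurement error. *Statistics and Probability Letters*, 154, 108547. arXiv:1812.11973.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42, 1564–1597.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89, 1314–1328.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106, 1602–1614.

Huang, Y. and Wang, C. Y. (2000). Cox regression with accurate covariates unascertainable: a nonparametric-correction approach. *Journal of the American Statistical Association*, 95, 1209–1219.

Lu, W. and Ying, Z. (2004). On semiparametric transformation cure models. *Biometrika*, 91, 331–343.

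Ma, Y. and Yin, G. (2008). Cure rate model with mismeasured covariates under transformation. *Journal of the American Statistical Association*, 103, 743–756.

Michel, P., Mischler, S. and Perthame, B. (2005). General relative entropy inequality: an illustration on growth models. *Journal de Mathématiques Pures et Appliquées*, 84, 1235–1260.

Musta, E. and Van Keilegom, I. (2021). A simulation-extrapolation approach for the mixture cure model with mismeasured covariates. *Electronic Journal of Statistics*, 15, 3708–3742.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Shen, X. (1997). On methods of sieves and penalization. *Annals of Statistics*, 25, 2555–2591.

Sinha, S. and Ma, Y. (2014). Semiparametric analysis of linear transformation models with covariate measurement errors. *Biometrics*, 70, 21–32.

Sinha, S. and Ma, Y. (2016). Analysis of proportional odds models with censoring and errors-in-covariates. *Journal of the American Statistical Association*, 111, 1301–1312.

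Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18, 4335–4358.

Tsai, W.-Y., Jewell, N. P. and Wang, M.-C. (1987). A note on the product-limit estimator under right censoring and left truncation. *Biometrika*, 74, 883–886.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
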